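# Minimax rates for integrated regression quantiles of bounded data, without a model or densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** In one sample, integrals of quantiles can be estimated at the rate $n^{-1/2}$ without any density assumption. We determine what remains of this principle for linear regression quantiles when the conditional law of the response is arbitrary. The response and the covariates are bounded, the covariate law is fixed and non-degenerate, and minimax statements refer to independent sampling. For every such covariate law, integrated Koenker–Bassett quantiles attain the minimax rate. With one covariate we give the rate explicitly for every law. It is $n^{-1/6}$ when the covariate density is bounded away from zero and infinity near the mean. In any dimension, the rate is $n^{-1/2}$ exactly when the covariate mean is at a positive distance from the hyperplanes spanned by support points. With two or more covariates whose joint law has an absolutely continuous part, no estimator is uniformly consistent. Finally, suppose that the covariate density is bounded above and below on a cube, and that the conditional density lies in a sufficiently large Hölder ball of order $\alpha\ge0$. Then the rate is $n^{-(1+\alpha)/(6+2\alpha)}$ in every fixed dimension. All upper bounds come from deterministic inequalities, so they also apply to dependent data.

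## 1 Introduction

An empirical quantile may converge slowly, or not at all. Its integrals behave much better. For any two cumulative distribution functions (cdf's) $F$ and $G$ on $[-1,1]$,

$$\int_0^1|G^{-1}(u)-F^{-1}(u)|\,du=\int_{-1}^1|G(x)-F(x)|\,dx\le 2\sup_x|G(x)-F(x)|. \tag{1.1}$$

Gribkova, Wang and Zitikis (2025), continuing Csörgő and Zitikis (1996), developed an inference theory for integrated quantiles that needs neither densities nor a particular sampling design. It rests on the Vervaat remainder and its bounds,

$$0\le\int_{G^{-1}(u)}^{F^{-1}(u)}(G(x)-u)\,dx\le|G^{-1}(u)-F^{-1}(u)|\,\sup_x|G(x)-F(x)|. \tag{1.2}$$

When covariates are present, $F^{-1}(u)$ is replaced by the regression quantile $\beta(u)$ of Koenker and Bassett (1978). The corresponding layer integral is

$$\int_{p_1}^{p_2}\beta(u)\,du. \tag{1.3}$$

Middle layers give the regression trimmed means of Koenker and Portnoy (1987). Upper layers are used in expected shortfall regression; see Leorato, Peracchi and Tanase (2012), and the reviews in Hössjer and Karlsson (2022) and Li, Zhang and He (2026).

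The standard theory of (1.3) assumes linear conditional quantiles and positive densities (Koenker and Portnoy, 1987; Gutenbrunner and Jurečková, 1992). Knight (1998) weakened the density condition at a single level within the linear model. Angrist, Chernozhukov and Fernández-Val (2006) removed the linear model. They kept a bounded continuous conditional density and required the density-weighted Gram matrix to be positive definite. In one sample, by contrast, the $L^1$ theory is available under necessary and sufficient conditions (del Barrio, Giné and Matrán, 1999; Beare and Kaji, 2025).

Inequality (1.1) needs neither a model nor a density. In this paper we ask how well (1.3) can be estimated on the same terms. The answer depends on the position of the covariate mean relative to the rest of the covariate law. To our knowledge, the minimax rate in this setting has not been determined before.

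**Note 1.1.** We borrow several ideas. Inequality (3.3) below is the regression form of Theorem 3.1 and Note 3.2 of Gribkova, Wang and Zitikis (2025). Describing minimax rates by a modulus goes back to Donoho and Liu (1991). Tilting a convex objective to obtain lower bounds appears in Zhu, Chatterjee, Duchi and Lafferty (2016). Monotonicity of the fitted quantile at the covariate mean is due to Bassett and Koenker (1982). The proof of Theorem 5.1 uses the conformal decomposition of Rockafellar (1969), as do the proximity theorems of Cook, Gerards, Schrijver and Tardos (1986).

## 2 An overview

Let $X=(1,\xi')'\in\mathbb R^d$, where $\xi\in\mathbb R^k$, $k\ge1$ and $d=k+1$. Throughout, the law $\Pi$ of $X$ has bounded support $\mathcal X$, and $\Sigma=\mathbb E XX'$ is non-singular. We center $\xi$, so that $\mu:=\mathbb EX$ is the first coordinate vector $e_1$. Fix $c_\Pi\in(0,1]$ such that $\mathbb E|X'b|\ge c_\Pi|b|$ for all $b$, and put

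$$K=7/c_\Pi,\qquad \kappa=\max_{x\in\mathcal X}|x|.$$

Let $\mathcal P(\Pi)$ be the class of **all** laws of $(X,Y)$ with $X\sim\Pi$ and $|Y|\le1$.

For a law $P$ on $\mathcal X\times[-1,1]$ and $u\in(0,1)$, define

$$M_P(u,b)=\mathbb E_P\big[(X'b-Y)^+-uX'b\big],\qquad B_P(u)=\operatorname*{argmin}_b M_P(u,b).$$

Up to a constant, $M_P$ is the expected check loss. Thus $B_P(u)$ is the set of regression quantiles, and it need not be a single point. Fix $0\le p_1<p_2\le1$. Let $I_P$ be the set of integrals (1.3) over measurable selections $\beta(u)\in B_P(u)$. Also put

$$\operatorname{err}(P,Q)=\int_0^1\sup\{|b-\beta|:\beta\in B_P(u),\ b\in B_Q(u)\}\,du.$$

Under simple random sampling (SRS), with empirical law $P_n$, we compare two risks:

$$R_n=\inf_{T_n}\sup_{P\in\mathcal P(\Pi)}\mathbb E\big[1\wedge\operatorname{dist}(T_n,I_P)\big],\qquad R_n^*=\sup_{P\in\mathcal P(\Pi)}\mathbb E\big[1\wedge\operatorname{err}(P,P_n)\big].$$

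The first allows any estimator, even one that knows $\Pi$, and only asks it to approach some version of (1.3). The second is the $L^1$ risk of the whole regression quantile process under the worst choice of versions. Clearly $R_n\le R_n^*$.

Positive constants $c,C$ may depend on $\Pi,p_1,p_2$, and in Section 7 on the Hölder parameters. The symbol $\asymp$ denotes two-sided bounds with such constants.

In Section 3 we prove that $R_n\asymp R_n^*$ for every $\Pi$. Sections 4–6 evaluate this rate. The main cases are as follows.

| Covariate law | Order of $R_n$ and $R_n^*$ |
|---|---|
| $k=1$, arbitrary | $m(n^{-1/2})$, with $m$ given by (4.1) |
| $k=1$, density bounded above and below near the mean | $n^{-1/6}$ |
| finite support, mean on no hyperplane spanned by support points | $n^{-1/2}$ |
| finite support, mean on such a hyperplane | $1$ |
| $k\ge2$, non-zero absolutely continuous part | $1$ |

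Section 7 treats smooth conditional densities, and Section 8 concludes. The theorems are proved in Appendix A.

## 3 The remainder term and the minimax rate

The counterparts of the Vervaat remainder and of the Kolmogorov distance are

$$\operatorname{Rem}_P(u,b)=M_P(u,b)-\min M_P(u,\cdot),\qquad D(P,Q)=\sup_b\big|(\mathbb E_P-\mathbb E_Q)X\mathbf 1\{Y\le X'b\}\big|.$$

Without covariates, $\operatorname{Rem}_G(u,F^{-1}(u))$ is the integral in (1.2). We measure the flatness of the remainder by

$$\ell_P(u,\delta)=\sup\big\{|b-\beta|:\beta\in B_P(u),\ |b|\le K,\ \operatorname{Rem}_P(u,b)\le\delta|b-\beta|\big\}. \tag{3.1}$$

By Lemma A.1(a) and compactness, this is at most $2K$ and is upper semicontinuous in $u$. Set

$$\omega_P(\delta)=\int_0^1\ell_P(u,\delta)\,du,\qquad \omega_\Pi(\delta)=\sup_{P\in\mathcal P(\Pi)}\omega_P(\delta). \tag{3.2}$$

**Theorem 3.1.** *Let $P\in\mathcal P(\Pi)$, let $Q$ be any law on $\mathcal X\times[-1,1]$, and write $D=D(P,Q)$. The function $M_P(u,\cdot)-M_Q(u,\cdot)$ is $2D$-Lipschitz. Hence, for $\beta\in B_P(u)$ and $b\in B_Q(u)$,*

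$$\operatorname{Rem}_P(u,b)+\operatorname{Rem}_Q(u,\beta)\le2D\,|b-\beta|. \tag{3.3}$$

*If $D\le c_\Pi/4$, then $|\beta|,|b|\le K$ and $\operatorname{err}(P,Q)\le\omega_P(2D)$. In all cases, for every $\delta>0$,*

$$1\wedge\operatorname{err}(P,Q)\le C(1+D/\delta)\,\omega_\Pi(\delta). \tag{3.4}$$

**Corollary 3.1 (any sampling design).** *Let $P\in\mathcal P(\Pi)$. If $Q_n$ are random laws on $\mathcal X\times[-1,1]$ with $A_nD(P,Q_n)=O_{\mathbb P}(1)$ for constants $A_n>0$, then $1\wedge\operatorname{err}(P,Q_n)=O_{\mathbb P}(\omega_\Pi(1/A_n))$.*

*Proof.* Take $\delta=1/A_n$ in (3.4). ∎

**Example 3.1 (SRS and time series).** Half-spaces form a Vapnik–Chervonenkis class. Under SRS we therefore have, uniformly in $P$,

$$\mathbb E D(P,P_n)\le Cn^{-1/2}; \tag{3.5}$$

see van der Vaart and Wellner (1996, Theorem 2.14.1). One may also take $A_n=\sqrt n$ for stationary sequences whose absolute regularity coefficients are $O(j^{-a})$ for some $a>1$ (Arcones and Yu, 1994).

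The next theorem shows that the resulting rate cannot be improved.

**Theorem 3.2.** *For every $\Pi$ as in Section 2 and every layer $0\le p_1<p_2\le1$,*

$$R_n\asymp R_n^*\asymp\omega_\Pi(n^{-1/2}).$$

The same inequalities give confidence sets whose size adapts to the individual law $P$. Choose $\beta_n(u)\in B_{P_n}(u)$ and a number $t_n>0$. Let $r_n$ be the integral over $(p_1,p_2)$ of

$$\sup\big\{|b-\beta_n(u)|:|b|\le K,\ \operatorname{Rem}_{P_n}(u,b)\le2t_n|b-\beta_n(u)|\big\}.$$

**Corollary 3.2 (confidence sets).** *Let $P\in\mathcal P(\Pi)$ and $t_n\le c_\Pi/4$. On the event $D(P,P_n)\le t_n$, the ball with center $\int_{p_1}^{p_2}\beta_n(u)\,du$ and radius $r_n$ contains $I_P$, and*

$$r_n\le2\int_{p_1}^{p_2}\ell_P(u,10t_n)\,du.$$

*Proof.* Coverage follows from (3.3). Let $b$ be admissible in the supremum, and let $\beta\in B_P(u)$. Theorem 3.1 gives

$$\operatorname{Rem}_P(u,b)\le2t_n|\beta_n-\beta|+4t_n|b-\beta_n|.$$

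If $|b-\beta|\ge|\beta_n-\beta|$, the right-hand side is at most $10t_n|b-\beta|$. In either case, both $|b-\beta|$ and $|\beta_n-\beta|$ are at most $\ell_P(u,10t_n)$. ∎

By (3.5), a sufficiently large multiple of $n^{-1/2}$ as $t_n$ gives any prescribed coverage below one, uniformly over $\mathcal P(\Pi)$, as soon as $t_n\le c_\Pi/4$.

## 4 One covariate

Let $k=1$. With $W$ ranging over measurable functions of $\xi$, define

$$m(\delta)=\sup\big\{\mathbb EW:\ 0\le W\le1,\ \ \mathbb E\xi W=0,\ \ \mathbb E\xi^2W\le\delta\big\}. \tag{4.1}$$

This is the largest share of the population that has the same covariate mean as the whole and contributes at most $\delta$ to the covariate variance. The function $m$ is concave and non-decreasing. Constant $W$'s show that $m(\delta)\ge c\delta$ for $\delta\le1$.

**Theorem 4.1.** *If $k=1$, then $\omega_\Pi(\delta)\asymp m(\delta)$ for $0<\delta\le1$. Consequently,*

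$$R_n\asymp R_n^*\asymp m(n^{-1/2}).$$

**Corollary 4.1.** *Let $k=1$.*

1. *We have $R_n\to0$ if and only if $\xi$ has no atom at its mean. In that case, for every $P\in\mathcal P(\Pi)$, the regression quantile is unique at almost every level.*
2. *Suppose that there is no such atom, and that $\mathbb P(0<\xi\le\eta)\asymp\mathbb P(-\eta\le\xi<0)\asymp\eta^a$ for some $a>0$ and all small $\eta$. Then $R_n\asymp n^{-a/(2a+4)}$.*

*Proof.* For all $\eta>0$,

$$\mathbb P(\xi=0)\le m(\delta)\le\mathbb P(|\xi|\le\eta)+\delta/\eta^2.$$

Also $\operatorname{diam}B_P(u)\le\ell_P(u,\delta)$. This proves part 1.

In part 2, take $\eta=c\delta^{1/(a+2)}$. The display gives the upper bound. For the lower bound, let $W=1$ on one of $(0,\eta]$ and $[-\eta,0)$. On the other interval let $W$ be the constant in $(0,1]$ that makes $\mathbb E\xi W=0$, and let $W=0$ elsewhere. ∎

**Example 4.1.** For a uniformly distributed covariate, $a=1$ and the rate is $n^{-1/6}$. Inequality (1.1) is then replaced by

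$$1\wedge\operatorname{err}(P,Q)\le C\,D(P,Q)^{1/3},$$

and the exponent $1/3$ is optimal.

## 5 When is the rate parametric?

Let $\Delta$ be the infimum of the distances from $\mathbb E\xi=0$ to the affine hyperplanes spanned by $k$ affinely independent support points of $\xi$. When $k=1$, this is the distance from the mean to the support.

**Theorem 5.1.** *Let $k\ge1$.*

1. *If $\Delta>0$, then $R_n\asymp R_n^*\asymp n^{-1/2}$.*
2. *If $\Delta=0$, then $\sqrt n\,R_n\to\infty$.*
3. *If $\Delta=0$ and $\mathcal X$ is finite, then $\inf_nR_n>0$.*

**Example 5.1.** On a given finite support, $\Delta>0$ for all positive probability vectors outside finitely many hyperplanes. For almost every allocation, therefore, the parametric rate holds whatever the conditional laws of the bounded response. Balanced allocations can be exceptions. Three equally spaced and equally likely doses have $\Delta=0$. So does the balanced $2\times2$ layout fitted without interaction.

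## 6 Several covariates: an impossibility theorem

Let $k\ge2$, and take linearly independent $a_1,a_2\in\mathbb R^d$ orthogonal to $\mu$. The vectors

$$\nu(\theta)=a_1\sin\theta-a_2\cos\theta$$

are normal to a pencil of hyperplanes through $\mu$. Let $\Theta=\Theta(X)\in[0,\pi)$ solve $X'\nu(\Theta)=0$, with $\Theta=0$ when $X'a_1=X'a_2=0$.

**Theorem 6.1.** *Suppose that, for some such $a_1,a_2$, the vector $\mu$ lies in the range of $\mathbb E(XX'\mid\Theta)$ with positive probability. Then $\inf_nR_n>0$. Moreover, some $P\in\mathcal P(\Pi)$ has non-unique regression quantiles on a whole interval of levels.*

**Example 6.1.** The hypothesis holds if, with positive probability, the conditional law of $X$ given $\Theta$ spans $\nu(\Theta)^\perp$. This covers three common situations.

- The law of $\xi$ has a non-zero absolutely continuous part. Take $X'a_i=\xi_i$ and use cylindrical coordinates.
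- The regression is polynomial, of degree $k\ge2$, in a variable with positive density on a compact interval. Let $X'a_1$ and $X'a_2$ be its orthogonal polynomials of degrees $k$ and $k-1$. Their ratio takes each small value at $k$ distinct interior points, with non-zero derivative.
- The regression is additive in a factor with at least two levels and a regressor $t$ that has a positive density on a compact interval at each level. Let $X'a_1=t-\mathbb E(t\mid\text{factor})$, and let $X'a_2$ be a centered, nowhere vanishing function of the factor. Their ratio takes each small value once at each level.

**Note 6.1.** The simplest picture is a helicoid. Let $\xi$ be uniform on the unit disc, and let $\pi Y$ be its polar angle modulo $\pi$. The horizontal plane at height $u$ is a regression quantile, and it meets the helicoid along a diameter. The plane can be turned slightly about that diameter without crossing any mass.

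## 7 Smooth conditional densities

We now ask how much smoothness helps when no lower bound on the conditional density is imposed.

Let $\xi$ be supported on a cube, with a density bounded away from zero and infinity there. Let $\mathcal P_{\alpha,L}$ consist of those $P\in\mathcal P(\Pi)$ whose conditional density $f(y\mid\xi)$ has Hölder norm of order $\alpha$ at most $L$, jointly in $\xi$ in the cube and $y\in\mathbb R$. When $\alpha=0$, this only means $f\le L$.

**Theorem 7.1.** *Let $k\ge1$ and $\alpha\ge0$, and let $L$ be sufficiently large. If $\mathcal P(\Pi)$ is replaced by $\mathcal P_{\alpha,L}$ in the definitions of the two risks, then*

$$R_n\asymp R_n^*\asymp n^{-(1+\alpha)/(6+2\alpha)}.$$

*The upper bound holds for every $L$.*

Thus a bounded conditional density restores the rate $n^{-1/6}$ in every fixed dimension, but no finite smoothness restores $n^{-1/2}$. Ordinary regression quantiles attain all these rates without tuning.

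## 8 Conclusion

For bounded data, the Vervaat remainder determines how well integrated regression quantiles can be estimated without a model, and the usual estimator is always rate-optimal. Unlike in one sample, integration gives the parametric rate uniformly only when $\Delta>0$. For $k\ge2$, laws with infinite support and $\Delta=0$ that fail the hypothesis of Theorem 6.1 are covered by Theorem 3.2, but we have not evaluated their modulus. Limit distributions are not studied here.

## Appendix A: Technicalities

### A.1 Auxiliary lemmas

For $P\in\mathcal P(\Pi)$, fix a selection $\beta(u)\in B_P(u)$. Write

$$q(u)=\mu'\beta(u),\qquad V(u,h)=q(u+h)-q(u-h),\qquad \bar u=u\wedge(1-u).$$

**Lemma A.1.**

(a) *For any law $Q$ on $\mathcal X\times[-1,1]$, every $b\in B_Q(u)$ satisfies $\mathbb E_Q|X'b|\le3$. If $P\in\mathcal P(\Pi)$ and $|z|\le c\bar u$ with $c$ small, then $M_P(u,b)-z'b$ has minimizers, and all of them satisfy $|b|\le K$.*

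(b) *We have $\beta\in B_P(u)$ if and only if $\mathbb EXA=u\mu$ for some random variable $A\in[0,1]$ that equals $1$ on $\{Y<X'\beta\}$ and $0$ on $\{Y>X'\beta\}$. In that case,*

$$\operatorname{Rem}_P(u,\beta+r)=\mathbb E\varphi(X'r),\qquad \varphi(t)=(X'\beta+t-Y)^+-(X'\beta-Y)^+-At. \tag{A.1}$$

*The random function $\varphi$ is convex, non-negative and zero at $0$.*

(c) *For $0<h<\bar u$ and all $b_1,b_2$,*

$$\operatorname{Rem}_P(u,b_1)+\operatorname{Rem}_P(u,b_2)\ge h\big(|\mu'(b_1-b_2)|-V(u,h)\big). \tag{A.2}$$

*Moreover, $V\ge0$ and $\int_h^{1-h}V(u,h)\,du\le12h$.*

*Proof.* (a) Let $\rho_u(t)=t(u-\mathbf 1\{t<0\})\ge\bar u|t|$. One of $b=\pm e_1$ has expected check loss at most $2\bar u$. Hence a minimizer has $\mathbb E_Q|Y-X'b|\le2$.

Up to a constant, the tilted objective is $\mathbb E\rho_{u+g(X)}(Y-X'b)$, where $g(x)=x'\Sigma^{-1}z$ satisfies $|g|\le\bar u/2$. It is coercive, and the same comparison gives $\mathbb E|Y-X'b|\le6$.

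(b) This is the subgradient condition for a convex integral functional, followed by substitution.

(c) We have

$$M_P(u,b)=M_P(u+h,b)+h\mu'b\ge M_P(u,\beta(u+h))+h(\mu'b-q(u+h)).$$

Thus $\operatorname{Rem}_P(u,b)\ge h(\mu'b-q(u+h))$. Likewise, $\operatorname{Rem}_P(u,b)\ge h(q(u-h)-\mu'b)$. Adding the two bounds gives (A.2). Taking $b=\beta(u)$ shows that $q$ is non-decreasing. Since $|q|\le3$, the integral bound follows. ∎

The next lemma bounds flatness by displacements that all have the same sign. They therefore cannot cancel when integrated over $u$.

**Lemma A.2.** *Let $\Lambda=2\sqrt d$, $\delta>0$ and $\bar u\ge C\delta$ with $C$ large. Let $b_j^\pm$ be any minimizers of $M_P(u,b)\mp\Lambda\delta e_j'b$. Then $|b_j^\pm|\le K$, $e_j'(b_j^+-b_j^-)\ge0$, and*

$$\ell_P(u,\delta)\le\Lambda\sum_{j=1}^de_j'(b_j^+-b_j^-).$$

*Proof.* The norm bound is Lemma A.1(a). Let $\beta\in B_P(u)$. Optimality of $b_j^\pm$ and non-negativity of the remainder give, for all $r$,

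$$\pm\Lambda\delta e_j'(b_j^\pm-\beta)\ge\pm\Lambda\delta e_j'r-\operatorname{Rem}_P(u,\beta+r).$$

Taking $r=0$ shows that every left-hand side is non-negative. Now suppose that $\operatorname{Rem}_P(u,\beta+r)\le\delta|r|$. Choose $j$ and the sign so that $\pm e_j'r\ge|r|/\sqrt d$. The right-hand side is then at least $\delta|r|$. ∎

**Lemma A.3.**

(a) *For $t\ge1$ and $\delta>0$, we have $\omega_\Pi(t\delta)\le Ct\,\omega_\Pi(\delta)$ and $\omega_\Pi(\delta)\ge c(1\wedge\delta)$.*

(b) *For every $P\in\mathcal P(\Pi)$ and $0<\delta\le c$, there are $P^+,P^-\in\mathcal P(\Pi)$ with $|dP^+/dP^--1|\le C\delta$ and*

$$\operatorname{dist}(I_{P^+},I_{P^-})\ge c\,\omega_P(\delta)-C\delta.$$

*If $P\in\mathcal P_{\alpha,L}$, then $P^\pm\in\mathcal P_{\alpha,C(L+1)}$.*

*Proof.* Put $H=\kappa K+1$. Fix infinitely smooth densities $f_-$ and $f_+$ that are positive exactly on $(-H-1,-H)$ and $(H,H+1)$, respectively. Given $u_0$, $\lambda$ and a small vector $z$, define $P^z$ by taking $X\sim\Pi$ and, given $X=x$, drawing $Y$

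- from $P(\cdot\mid x)$ with probability $\lambda$;
- from $f_-$ with probability $u_0-\lambda x'\Sigma^{-1}z$;
- from $f_+$ otherwise.

On a neighborhood of $\{|b|\le K\}$,

$$M_{P^z}(u_0+\lambda u,b)=\lambda\big(M_P(u,b)-z'b\big)+\text{const}. \tag{A.3}$$

Dividing $Y$ by $H+1$ puts $P^z$ in $\mathcal P(\Pi)$. It divides regression quantiles and remainders by the same number.

(a) Take $z=0$, $\lambda=1/t$ and $u_0=(1-\lambda)/2$. By (A.3) and convexity, the rescaled law $\tilde P$ satisfies

$$\ell_{\tilde P}(u_0+\lambda u,\delta)\ge\ell_P(u,t\delta)/(H+1).$$

Integration gives the first claim. The remainder is $\kappa$-Lipschitz in $b$, so $\omega_\Pi(\kappa)\ge K-3/c_\Pi$. The second claim now follows from the first.

(b) Fix $p_1<u_0<u_0+\lambda<p_2$, and consider $z=\pm\Lambda\delta e_j$. The likelihood ratios of these laws, relative to $P^0$ and to each other, are $1+O(\delta)$. We divide the levels $v$ into three groups.

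First, let $v=u_0+\lambda u$ with $\bar u\ge C\delta$. By (A.3), Lemma A.1(a) and convexity, $B_{P^z}(v)$ is exactly the set of minimizers in Lemma A.2.

Second, let $h=C'\delta$ with $C'$ large, and let $[v-h,v+h]$ lie in $(0,u_0)$ or in $(u_0+\lambda,1)$. At these levels the conditional quantile function of $P^0$ is a bounded increasing function $q_0$ that does not depend on $x$. Therefore

$$\operatorname{Rem}_{P^0}(v,q_0(v)e_1+r)=\mathbb E\int_{q_0(v)}^{q_0(v)+X'r}\big(F^0(y\mid X)-v\big)\,dy\ge h\big(c_\Pi|r|-q_0(v+h)+q_0(v-h)\big),$$

where $F^0$ is the conditional cdf under $P^0$. The difference $M_{P^z}-M_{P^0}$ is $C\delta$-Lipschitz in $b$, by the likelihood ratio bound. Hence every point of $B_{P^z}(v)$ lies within $C(q_0(v+h)-q_0(v-h))$ of $q_0(v)e_1$. These distances integrate to $O(\delta)$.

Third, the remaining levels have measure $O(\delta)$, and all regression quantiles there are bounded by $(H+1)K$.

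Consequently, for arbitrary selections $\beta_j^\pm$ of the regression quantiles of $P^{\pm\Lambda\delta e_j}$,

$$\sum_{j=1}^de_j'\int_{p_1}^{p_2}\big(\beta_j^+(v)-\beta_j^-(v)\big)\,dv\ge\frac\lambda\Lambda\,\omega_P(\delta)-C\delta.$$

Take the infimum over selections in each summand, choose the $j$ with the largest infimum, and rescale $Y$. The smoothness claim follows from the construction. ∎

For the last lemma, fix infinitely smooth densities $\psi_0$ and $\psi_1$, supported in $[-1/4,1/4]$ and $\{3/4\le|y|\le1\}$ respectively, with $\psi_1$ symmetric.

**Lemma A.4.** *Let $W=W(\xi)\in[0,1]$ satisfy $\mathbb E\xi W=0$ and $\mathbb E\xi_1^2W\le\delta$. The law $P$ with conditional density $W\psi_0+(1-W)\psi_1$ has $\omega_P(\delta)\ge c\,\mathbb EW$.*

*Proof.* For $|y|\le1/4$, we have $\mathbb EX\mathbf 1\{Y\le y\}=u(y)\mu$, where $u(y)$ runs through an interval of length $\mathbb EW$. Thus $ye_1\in B_P(u(y))$. For $|s|\le1/(2\kappa)$, formula (A.1) gives

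$$\operatorname{Rem}_P(u(y),ye_1+se_2)\le\tfrac12\|\psi_0\|_\infty s^2\delta.$$

Hence $\ell_P(u(y),\delta)\ge c$. ∎

### A.2 Proofs of Theorems 3.1 and 3.2

*Proof of Theorem 3.1.* For any $b,\beta$ and $b_t=\beta+t(b-\beta)$,

$$(X'b-Y)^+-(X'\beta-Y)^+=\int_0^1X'(b-\beta)\mathbf 1\{Y\le X'b_t\}\,dt.$$

Also $|\mathbb E_PX-\mathbb E_QX|\le D$. These facts give the Lipschitz property, and (3.3) follows.

As $t\to\infty$, the indicators of $\{Y\le tX'r-2\}$ converge to that of $\{X'r>0\}$. Therefore

$$\mathbb E_Q|X'r|\ge(c_\Pi-2D)|r|.$$

If $D\le c_\Pi/4$, Lemma A.1(a) gives $|\beta|,|b|\le K$, and then (3.3) gives $|b-\beta|\le\ell_P(u,2D)$. If $D>c_\Pi/4$, then $1\le C\omega_\Pi(D)$. In both cases, Lemma A.3(a) yields (3.4). ∎

*Proof of Theorem 3.2.* Put $\delta=n^{-1/2}$. The upper bound follows from (3.4) and (3.5).

For the lower bound we use Le Cam's two-point argument (Tsybakov, 2009, Chapter 2). If $|dP^+/dP^--1|\le C\delta$, the squared Hellinger distance is $O(1/n)$. For large $n$, every test between the two $n$-fold products therefore has total error probability at least $c$. Hence

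$$R_n\ge c\big(1\wedge\operatorname{dist}(I_{P^+},I_{P^-})\big).$$

Lemma A.3(b) now gives $R_n\ge c\,\omega_\Pi(\delta)-C\delta$.

Next let $Y=\pm1$ be independent of $X$, with $\mathbb P(Y=-1)=u_0\pm\delta$ and $u_0\in(p_1,p_2)$. The two layer integrals differ by $4\delta e_1$, so $R_n\ge c\delta$. A convex combination of the two bounds proves the theorem for large $n$. The remaining $n$ are covered because $R_n$ is non-increasing and $\omega_\Pi$ is bounded. ∎

### A.3 Proof of Theorem 4.1

Lemma A.4 gives $\omega_\Pi(\delta)\ge c\,m(\delta)$. For the converse, we construct from an arbitrary $P$ a function $W$ that is feasible in (4.1), with $C\delta$ in place of $\delta$.

**Step 1: reduction to slopes.** Write $b=(a,s)$ and $\delta'=\Lambda\delta$, and set

$$\Phi(a,s)=\mathbb E(a+s\xi-Y)^+,\qquad G(u,s)=\max_a\{ua-\Phi(a,s)\}.$$

Thus $G(u,s)$ is the lower-layer integral of the quantiles of $Y-s\xi$. It is concave in $s$.

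Let $\bar u\ge C\delta$ and apply Lemma A.2. A tilt along $e_1=\mu$ is a change of level, so the first summand can be taken to be $V(u,\delta')$. The second summand is $s^+-s^-$, where $s^\pm\in[-K,K]$ maximize $G(u,s)\pm\delta's$. Hence

$$\ell_P(u,\delta)\le\Lambda\big(V(u,\delta')+s^+-s^-\big). \tag{A.4}$$

At every $s\in(s^-,s^+)$, all supergradients of $G(u,\cdot)$ lie in $[-\delta',\delta']$.

**Step 2: a feasible weight.** Add to $Y$ independent noise with a smooth density supported in $[-\varepsilon,\varepsilon]$, where $\varepsilon\le1$. Denote the resulting objects by $Y_\varepsilon,\Phi_\varepsilon,G_\varepsilon$, and the conditional density by $f_\varepsilon$. Put

$$Z(a,s)=\partial_s\Phi_\varepsilon(a,s)=\mathbb E\,\xi\mathbf 1\{Y_\varepsilon\le a+s\xi\}.$$

This function is continuously differentiable, with

$$\partial_aZ=\mathbb E\,\xi f_\varepsilon(a+s\xi\mid\xi),\qquad \partial_sZ=\mathbb E\,\xi^2f_\varepsilon(a+s\xi\mid\xi).$$

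Since $\mathbb E\xi=0$, it vanishes when $|s|\le K$ and $|a|>K_1:=2+\kappa K$. Define

$$W=\frac1{2K}\int_{-K}^K\mathbf 1\{|Z(Y_\varepsilon-s\xi,s)|\le2\delta'\}\,ds\in[0,1].$$

This is the fraction of lines through the data point that nearly satisfy the first-order condition for the slope.

Substitute $a=y-s\xi$ and use Fubini's theorem. This gives

$$2K\,\mathbb E\xi W=\int_{-K}^K\int_{\mathbb R}\mathbf 1\{|Z|\le2\delta'\}\,\partial_aZ\,da\,ds=0,$$

$$2K\,\mathbb E\xi^2W=\int_{-K_1}^{K_1}\int_{-K}^K\mathbf 1\{|Z|\le2\delta'\}\,\partial_sZ\,ds\,da\le8K_1\delta'.$$

In both lines, the inner integral is an increment of $Z$ truncated to $[-2\delta',2\delta']$. Replace $W$ by $\mathbb E(W\mid\xi)$. Concavity of $m$ then gives, uniformly in $\varepsilon$,

$$\mathbb EW\le m(C\delta)\le C\,m(\delta).$$

**Step 3: the mass of the weight.** Let $a_\varepsilon(u,s)$ be the $u$-quantile of $Y_\varepsilon-s\xi$. Then

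$$2K\,\mathbb EW=\int_0^1\int_{-K}^K\mathbf 1\{|Z(a_\varepsilon(u,s),s)|\le2\delta'\}\,ds\,du.$$

We have $\partial_a\Phi_\varepsilon(a_\varepsilon(u,s),s)=u$. By convexity of $\Phi_\varepsilon$, the number $-Z(a_\varepsilon(u,s),s)$ is therefore a supergradient of $G_\varepsilon(u,\cdot)$ at $s$. It is bounded by $\kappa$. Since $|G_\varepsilon-G|\le\varepsilon$, its limit points as $\varepsilon\to0$ are supergradients of $G(u,\cdot)$.

Thus the indicator tends to $1$ whenever $\bar u\ge C\delta$ and $s^-<s<s^+$. Fatou's lemma, (A.4) and Lemma A.1(c) give

$$\omega_P(\delta)\le C\delta+C\,m(\delta)\le C\,m(\delta).\qquad ∎$$

### A.4 Proof of Theorem 5.1

Call $r\ne0$ *elementary* if it is orthogonal to $d-1$ linearly independent points of $\mathcal X$. If $r=(r_0,r_\perp)$, then $\mu'r=r_0$, and the corresponding affine hyperplane is at distance $|r_0|/|r_\perp|$ from the mean. Hence $\Delta>0$ if and only if there is $\chi<\infty$ such that $|r|\le\chi|\mu'r|$ for all elementary $r$.

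**Part 1.** We claim that every $r$ has a decomposition

$$r=r_1+\dots+r_d,\qquad |r_i|\le\chi|\mu'r_i|,\qquad \sum_i|x'r_i|=|x'r|\quad(x\in\mathcal X). \tag{A.5}$$

Take a finite spanning subset of $\mathcal X$. Consider the cone of all $v$ such that, on this subset, $x'v$ has weakly the sign of $x'r$ and vanishes when $x'r$ does. The cone is pointed and polyhedral, so its extreme rays are elementary. Carathéodory's theorem gives (A.5) on the subset.

Now let the subsets increase to a dense subset of $\mathcal X$. The last identity in (A.5), applied on a fixed basis, keeps the $r_i$ bounded. A subsequential limit satisfies (A.5) on all of $\mathcal X$.

Suppose that $\beta\in B_P(u)$ and $\operatorname{Rem}_P(u,\beta+r)\le\delta|r|$. Choose $i$ with $|r|\le d|r_i|$. Since $X'r_i$ lies between $0$ and $X'r$, formula (A.1) gives

$$\operatorname{Rem}_P(u,\beta+r_i)\le\delta|r|\le d\chi\delta\,|\mu'r_i|.$$

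Let $h=2d\chi\delta<\bar u$, and apply (A.2) to $\beta$ and $\beta+r_i$. This gives $|\mu'r_i|\le2V(u,h)$, and so $\ell_P(u,\delta)\le2d\chi V(u,h)$. Integration yields $\omega_\Pi(\delta)\le C\delta$. Lemma A.3(a) and Theorem 3.2 complete the proof of this part.

**Parts 2 and 3.** Given $\varepsilon>0$, take an elementary unit vector $r$ with $|\mu'r|<\varepsilon$. Let $x_1,\dots,x_{d-1}\in\mathcal X$ be independent and orthogonal to $r$, and complete them to a basis by $x_d\in\mathcal X$.

Choose small disjoint neighborhoods $U_j$ of the $x_j$. Write $\mu=\sum_j\lambda_j\mathbb E(X\mid X\in U_j)$, and put

$$g_0=\sum_j\lambda_j\mathbf 1_{U_j}/\Pi(U_j).$$

Then $\mathbb EXg_0=\mu$. As the neighborhoods shrink, $\mathbb E|g_0X'r|\to|\mu'r|$. Fix them so that $\mathbb E|g_0X'r|\le\varepsilon$.

Let $g=tg_0$, with $t>0$ so small that $|g|\le1/2$. Given $X$, let $Y=0$ with probability $2|g|$, and let $Y=\pm1$ with probability $1/2-|g|$ each. For $u=1/2+\theta t$, $|\theta|<1$ and $|b|<1/\kappa$,

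$$M_P(u,b)-M_P(u,0)=\mathbb E\big(|gX'b|-\theta gX'b\big)\in\big[0,\,2\mathbb E|gX'b|\big].$$

Thus $0\in B_P(u)$ and $\operatorname{Rem}_P(u,sr)\le2t\varepsilon|s|$ for $|s|<1/\kappa$. Taking $t=\delta/(2\varepsilon)$ gives $\omega_\Pi(\delta)\ge\delta/(\kappa\varepsilon)$ for all small $\delta$. Since $\varepsilon$ is arbitrary, part 2 follows from Theorem 3.2.

If $\mathcal X$ is finite, we can take $\mu'r=0$ and $U_j=\{x_j\}$. Then $\mathbb E|g_0X'r|=0$, and one fixed $t$ works for all $\delta$. This proves part 3. ∎

### A.5 Proof of Theorem 6.1

**Step 1: a signed weight.** We find a function $g(X)$, a vector $\gamma$, a number $\varepsilon>0$ and a set $T$ with $\mathbb P(\Theta\in T)>0$ such that

$$|g|\le\tfrac12,\qquad \mathbb E(gX\mid\Theta)=\varepsilon\mathbf 1_T(\Theta)\mu,\qquad \operatorname{sign}(g)X'\gamma\ge1\ \text{ where } g\ne0. \tag{A.6}$$

Let $\Pi_\theta$ be the conditional law of $X$ given $\Theta=\theta$. Suppose that $\mu=\int x(x'\gamma_0)\,d\Pi_\theta$ for some $\gamma_0$. Consider the vectors $\operatorname{sign}(x'\gamma_0)x$, where $x\in\operatorname{supp}\Pi_\theta$ and $x'\gamma_0\ne0$. Since $\mu$ is their integral with strictly positive weights, it lies in the relative interior of the cone they generate.

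The same holds for some finite subfamily with the same span. It remains true when each selected point is replaced by the $\Pi_\theta$-barycenter of a sufficiently small ball containing it. By Carathéodory's theorem, we obtain

$$\mu=\sum_j\lambda_j\sigma_j\int_{U_j}x\,d\Pi_\theta,\qquad \lambda_j\ge0,\quad\sigma_j=\pm1,$$

with linearly independent integrals. The $U_j$ can be taken to be disjoint balls with rational centers and radii, and there is a rational $\gamma$ with $\sigma_jx'\gamma\ge1$ on $U_j$.

There are only countably many choices of $(U_j,\sigma_j)_j$ and $\gamma$. One choice therefore works for a set of $\theta$'s of positive probability. On that set the $\lambda_j(\theta)$ are uniquely determined and measurable, so they are bounded on a subset $T$ of positive probability. For small $\varepsilon$, the function

$$g=\varepsilon\mathbf 1_T(\Theta)\sum_j\lambda_j(\Theta)\sigma_j\mathbf 1_{U_j}(X)$$

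satisfies (A.6).

**Step 2: the response.** Choose $c_0>0$ with $c_0\pi\kappa|\gamma|\le1/2$. Given $X$, let

$$Y=\begin{cases}c_0\Theta X'\gamma&\text{with probability }|g|,\\-1&\text{with probability }1/2-g^-,\\ 1&\text{with probability }1/2-g^+.\end{cases}$$

For $\theta\in[0,\pi]$ and $t\in[0,1]$, put $a=\mathbf 1\{\Theta<\theta\}+t\mathbf 1\{\Theta=\theta\}$. Define $A=1$ when $Y=-1$, and $A=0$ when $Y=1$. In the remaining case, let $A=a$ if $g>0$ and $A=1-a$ if $g<0$. By (A.6),

$$\mathbb EXA=\tfrac12\mu+\mathbb E(agX)=u\mu,\qquad u=\tfrac12+\varepsilon\,\mathbb E\big(a\mathbf 1_T(\Theta)\big).$$

As $(\theta,t)$ varies, $u$ fills an interval of positive length.

Consider $b=c_0\theta\gamma+s\nu(\theta)$. When $Y\ne\pm1$,

$$X'b-Y=c_0(\theta-\Theta)X'\gamma+sX'\big(\nu(\theta)-\nu(\Theta)\big).$$

The curve $\nu$ is Lipschitz. Hence there is $s_0>0$, independent of $\theta$, such that for $|s|\le s_0$ this difference has the sign of $(\theta-\Theta)g$, and $|X'b|<1$. By Lemma A.1(b), all these $b$ belong to $B_P(u)$.

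Since $\min_\theta|\nu(\theta)|>0$, we obtain $\omega_\Pi(\delta)\ge c$ for all $\delta>0$. Theorem 3.2 completes the proof. ∎

### A.6 Proof of Theorem 7.1

Put $\tau=(1+\alpha)/(3+\alpha)<1$.

**Upper bound.** We show that, for $P\in\mathcal P_{\alpha,L}$ and $0<l\le2K$,

$$\operatorname{Leb}\{u:\ell_P(u,\delta)>l\}\le C(\delta/l)^\tau. \tag{A.7}$$

Integration over $l$ then gives $\omega_P(\delta)\le C\delta^\tau$. Theorem 3.1, (3.5) and Jensen's inequality give the stated upper bound.

Set $\eta=(\delta/l)^{1/(3+\alpha)}$. We may assume that $\eta$ is small, since otherwise (A.7) is trivial. If $\ell_P(u,\delta)>l$, convexity provides $\beta\in B_P(u)$ and $r$ with $|r|=l$ and $\operatorname{Rem}_P(u,\beta+r)\le\delta l$. Write $S=X'r$ and $e=Y-X'\beta$, and define

$$E=\{|S|<\eta l,\ |e|\le\eta l/2\},\qquad E'=\{|S|\ge\eta l,\ 0<e\operatorname{sign}S\le\eta l/2\}.$$

On $E'$, the function in (A.1) satisfies $\varphi(S)\ge\eta l/2$. Hence $\mathbb P(E')\le2\delta/\eta$. We claim that

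$$\mathbb P(E)\le C\,\mathbb P(E')+C\eta^{2+\alpha}l. \tag{A.8}$$

If the slope part of $r$ is smaller than a suitable fixed multiple of $l$, then $|S|\ge cl$ and $E$ is empty. Otherwise some covariate $\xi_j$ has a coefficient of size at least $cl$ in $S$. Fix the other covariates.

The condition $|S|<\eta l$ confines $\xi_j$ to an interval of length at most $C\eta$. If this interval meets the side of the cube, then an adjacent interval of length $\eta$ lies within that side. In the coordinates $(\xi_j,e)$, the section of $E$ is therefore contained in a rectangle $R$ with sides at most $C\eta$ and $\eta l$. This rectangle contains a sub-rectangle $R'$ of the section of $E'$ with sides $\eta$ and $\eta l/2$.

On $R$, the function $f(x'\beta+e\mid\xi)$ is within $C\eta^\alpha$ of a polynomial of degree at most $\alpha$. Norms on polynomials of bounded degree are equivalent. After rescaling $R$ to a square, this gives

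$$\int_Rf\le C\int_{R'}f+C\eta^\alpha\operatorname{area}(R).$$

Integrating over the other covariates, and using the two-sided bounds on the covariate density, proves (A.8).

Now consider $v_\pm=r/4\pm(\eta l/4)e_1$. Where $|S|\ge\eta l$, the number $X'v_\pm$ lies between $0$ and $S$, so $\varphi(X'v_\pm)\le\varphi(S)$. Elsewhere, $\varphi(X'v_\pm)\le(\eta l/2)\mathbf 1_E$. Thus

$$\operatorname{Rem}_P(u,\beta+v_\pm)\le\delta l+C\eta l\big(\delta/\eta+\eta^{2+\alpha}l\big)\le C_1\delta l.$$

Apply (A.2) with $h=8C_1\delta/\eta$. Since $\mu'(v_+-v_-)=\eta l/2$, either $\bar u\le h$ or $V(u,h)\ge\eta l/4$. By Lemma A.1(c), such levels have measure at most

$$2h+\frac{48h}{\eta l}\le\frac{C\delta}{\eta^2l}=C(\delta/l)^\tau.$$

This is (A.7).

**Lower bound.** Let $\phi\ge0$ be an infinitely smooth function, positive at the origin and supported in a small ball about it inside the cube. For small $\eta$, put $\zeta=(\xi_1/\eta,\xi_2,\dots,\xi_k)$. Let $a_\eta$ minimize

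$$a\mapsto\mathbb E\,\phi(\zeta)e^{a'\zeta}\asymp\eta\int\phi(z)e^{a'z}\,dz.$$

The last integral tends to infinity with $|a|$, so $a_\eta$ exists and is bounded uniformly in $\eta$. Define

$$W=c\,\eta^\alpha\phi(\zeta)e^{a_\eta'\zeta}.$$

The first-order condition for $a_\eta$ gives $\mathbb E\xi W=0$. For small $c$,

$$0\le W\le1,\qquad \mathbb EW\asymp\eta^{1+\alpha},\qquad \mathbb E\xi_1^2W\le\eta^{3+\alpha}.$$

The Hölder norm of $W$ of order $\alpha$ is bounded uniformly in $\eta$.

Take $\eta^{3+\alpha}=\delta=n^{-1/2}$. Lemma A.4 provides a law in a fixed Hölder ball with $\omega_P(\delta)\ge c\delta^\tau$. For sufficiently large $L$, Lemma A.3(b) turns it into two laws in $\mathcal P_{\alpha,L}$. Their likelihood ratio is $1+O(\delta)$, and their layer integrals are separated by $c\delta^\tau-C\delta$. Since $\tau<1$, the two-point argument of Appendix A.2 completes the proof. ∎
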